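\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1in,footskip=0.25in]{geometry}
\begin{document}

\noindent\textbf{\Large Extension of the adaptive Benjamini-Hochberg procedure beyond linear cut-offs under discrete setup, with proven FDR control and no loss of rejections}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
Adaptive Benjamini-Hochberg procedures for discrete tests use the null distributions to estimate the proportion of true null hypotheses ($\pi_0$), but they keep the cut-offs designed for uniform $p$-values. We show that combining such an estimator directly with Heyse's discrete cut-offs can inflate the false discovery rate (FDR) by an unbounded factor. We then give a combination that controls the FDR for any number of independent tests and keeps every rejection of the adaptive procedure from which it starts. In a mixture model with finitely many null distributions it eventually coincides with an ideal step-up rule. That rule agrees with the oracle version of Heyse's procedure when the underlying estimator is unbiased.\\

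\noindent\textbf{Keywords}: Multiple hypotheses testing, Heterogeneous $p$-values, Heyse's procedure, Fisher's exact test.\\

\noindent\textbf{MSC 2020:} 62J15, 62F03.

\section{Introduction}
The procedure of Benjamini and Hochberg (1995) (henceforth BH) estimates the number of false rejections at a cut-off $t$ by $mt$, where $m$ is the number of tests. For discrete tests this is too large for two reasons: some null hypotheses are false, and a true null $p$-value may fall below $t$ with probability much smaller than $t$. Adaptive BH (ABH) procedures treat the first problem by estimating $\pi_0$ (Storey et al. 2004, Blanchard and Roquain 2009). Chen et al. (2018) proposed an estimator for discrete tests, and Biswas and Chattopadhyay (2020) modified it to obtain a proof of FDR control. Meah and D\"ohler (2026) proved FDR control for a class containing smaller estimators, and Ignatiadis et al. (2026) improved their procedure further. All these procedures keep the factor $t$, which Meah and D\"ohler (2026) identify as the remaining limitation.

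The procedure of Heyse (2011) (henceforth BHH) treats the second problem, but does not always control the FDR (Heller and Gur 2011). D\"ohler et al. (2018) gave valid versions of it. These adapt to $\pi_0$ only through the number of rejections, and they allow for the least favourable set of true nulls. The adaptive BHH (ABHH) procedure of Chen et al. (2018) treats both problems. Its FDR control was left open in that article and again in Biswas and Chattopadhyay (2020).

We show that ABHH does not control the FDR and construct a procedure that does, while treating both problems. It needs only the assumptions used for ABH. On every dataset it rejects all hypotheses rejected by a chosen starting procedure. The start can be chosen to contain the procedure of Biswas and Chattopadhyay (2020), its two improvements cited above, or the adaptive step-up procedure of D\"ohler et al. (2018). We give an example in which all of these eventually reject nothing, while the new procedure rejects every false null hypothesis.

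Section 2 fixes the notation and reviews the existing procedures. Section 3 describes the estimator and the algorithm. FDR control is proved in Section 4 and power is studied in Section 5. Section 6 discusses the limitations.

\section{Background}
Let $\bm p=(p_1,\dots,p_m)$ be the $p$-values and $\mathcal I=\{1,\dots,m\}$. Write $H_i=1$ if the $i$-th null hypothesis is true and $H_i=0$ otherwise, and put $\mathcal T=\{i:H_i=1\}$ and $\mathcal F=\mathcal I\setminus\mathcal T$. We assume the following throughout.
\begin{itemize}
\item[(A1)] Each $p_i$ takes values in a known finite set $S_i\subset(0,1]$. A known distribution function $F_i$, concentrated on $S_i$, satisfies $F_i(t)\le t$ on $[0,1]$. For $i\in\mathcal T$, $P(p_i\le t)\le F_i(t)$ for all $t$.
\item[(A2)] For $i\in\mathcal T$, $p_i$ is independent of $(p_j)_{j\ne i}$.
\end{itemize}
For Fisher's exact test (FET), probabilities are conditional on the total counts. The FDR of a rejection set $\mathcal R$ is $E[|\mathcal R\cap\mathcal T|/|\mathcal R|]$. We use the conventions $0/0=0$ and $\max\emptyset=0$.

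Fix $\alpha\in(0,1)$. Let $S=\cup_iS_i$ and $R(t)=\sum_iI(p_i\le t)$, where $I$ is the indicator function. Given an estimator $\hat m_0=m\hat\pi_0$, ABH and ABHH reject the $p$-values not exceeding
\[
\max\{t\in S:\hat m_0t\le\alpha R(t)\}\quad\text{and}\quad\max\Big\{t\in S:\hat\pi_0\sum_{i\in\mathcal I}F_i(t)\le\alpha R(t)\Big\},
\]
respectively. BHH is ABHH with $\hat\pi_0=1$. The \emph{oracle BHH} procedure uses $\sum_{i\in\mathcal T}F_i(t)$ in place of $\hat\pi_0\sum_{i\in\mathcal I}F_i(t)$.

We call fixed non-decreasing functions $h_i:S_i\to[0,c]$ \emph{scores} if $\int h_i\,dF_i\ge1$ for every $i$. By (A1), $E[h_i(p_i)]\ge1$ for $i\in\mathcal T$. The basic example is
\begin{equation}\label{storey}
h_i(x)=\frac{I(x>\lambda)}{1-F_i(\lambda)},\qquad c=\frac1{1-\lambda},\qquad\lambda\in[0,1).
\end{equation}
The general, rescaled and conditional mean estimators of Meah and D\"ohler (2026) all have the form
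\begin{equation}\label{md}
\hat m_0=c+Q,\qquad Q=\sum_{i\in\mathcal I}h_i(p_i).
\end{equation}
They also consider expected randomization. Let $g:[0,1]\to[0,1]$ be non-decreasing with $\int_0^1g=1/c>0$, and let $V_1,\dots,V_m$ be independent Uniform$(0,1)$ variables, independent of $\bm p$. Put $Y_i=c\,g\big((1-V_i)F_i(p_i-)+V_iF_i(p_i)\big)$. The estimator is given by
\begin{equation}\label{rand}
\frac1{\hat m_0}=E\Big[\frac1{c+\sum_iY_i}\,\Big|\,\bm p\Big],
\end{equation}
and we associate with it the scores $h_i(p_i)=E[Y_i\mid p_i]$.

Biswas and Chattopadhyay (2020) take tuning parameters $\tau_1,\dots,\tau_n$ and set $\lambda_{ij}=\min\{x\in S_i:x\ge\tau_j\}$ and $\eta_j=\max_i\lambda_{ij}$. Provided that every $\eta_j<1$, their estimator is
\[
\hat\pi_0^H=\frac1n\sum_{j=1}^n\frac1{m(1-\eta_j)}\Big[1+(1-\tau_j)\sum_{i\in\mathcal I}\frac{I(p_i>\lambda_{ij})}{1-\lambda_{ij}}\Big].
\]
Since $\eta_j\ge\tau_j$, we have $m\hat\pi_0^H\ge c+Q$ for the scores
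\begin{equation}\label{bc}
h_i(x)=\frac1n\sum_{j=1}^n\frac{I(x>\lambda_{ij})}{1-\lambda_{ij}},\qquad c=\frac1n\sum_{j=1}^n\frac1{1-\eta_j}.
\end{equation}
Their algorithm also truncates each of the $n$ terms at $1$. Their proof concerns the untruncated estimator, and we use that version, because truncation can destroy FDR control. For example, take three true nulls, $\alpha\le1/3$, $n=1$ and $\tau_1=1/2$. Let $P(p_i\le t)=t$ on a common support containing $1/2$, $k\alpha/2$ and $k\alpha/3$ for $k=1,2,3$. Only $p$-values up to $1/2$ can be rejected. Given $p_i\le1/2$, the truncated $\hat m_0$ is $2$ with probability $1/4$ and $3$ otherwise. The usual leave-one-out calculation then gives $\mathrm{FDR}=3\alpha(1/8+1/4)=9\alpha/8$.

Of the adaptive step-up procedure of D\"ohler et al. (2018) we need only one property. Its cut-offs do not exceed a non-random $\lambda<1$, and at its $k$-th cut-off $t$,
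\begin{equation}\label{ddr}
\text{the $m-k+1$ largest of the numbers }\frac{F_i(t)}{1-F_i(\lambda)}\text{ sum to at most }\alpha k.
\end{equation}
The cut-offs of their non-adaptive step-up procedure and their two step-down procedures are also below $1$, and satisfy (\ref{ddr}) with the denominators removed.

The question about ABHH has a negative answer.\\

\noindent\textbf{Proposition 1}: Let $2\le m<1/\alpha$. There are independent $p$-values satisfying (A1) for which ABHH with $\hat\pi_0^H$, $n=1$ and $\tau_1=1/2$ has FDR at least $\alpha m/2$. For $\alpha=0.05$ and $m=19$ this is $0.475$.\\

\noindent\textbf{Proof of Proposition 1}: Let $\mathcal T=\{1\}$, $S_1=\{\alpha m/2,1/2,1\}$ and $S_i=\{1/2,1\}$ for $i>1$, with $F_i(t)=t$ on $S_i$. Let $p_1\sim F_1$ and $p_i=1/2$ for $i>1$. If $p_1=\alpha m/2$, then $\hat\pi_0^H=2/m$. At the three points of $S$, $\hat\pi_0^H\sum_iF_i(t)$ equals $\alpha,1,2$, while $\alpha R(t)$ equals $\alpha,\alpha m,\alpha m$. So with probability $\alpha m/2$ the true null is the only rejection. \hfill$\square$

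\section{Method of estimation}
In Proposition 1 the false nulls make $\hat\pi_0$ small, although they contribute nothing to $\sum_iF_i(t)$ at the relevant $t$. This suggests weighting each $F_i(t)$ by its own score. We estimate $\sum_{i\in\mathcal T}F_i(t)$ by
\[
W(t)=\sum_{i\in\mathcal I}h_i(p_i)F_i(t).
\]
For fixed $t$ this is a weighted estimator of the kind used by Ramdas et al. (2019). The new difficulty is that the weights $F_i(t)$ change with the cut-off. Put $D(t)=2(ct+\alpha)$, and for every integer $k$, positive or not, define
\[
a_k=\max\{t\in S:W(t)+kD(t)\le\alpha R(t)\}.
\]
We call $\widetilde{\mathcal R}=\{i:p_i\le a_0\}$ the \emph{ideal rule}. It does not control the FDR (Proposition 2 below). We therefore start from a valid procedure $\mathcal R_0$ and move towards $\widetilde{\mathcal R}$ in steps. There are two choices of $\mathcal R_0$, each with an associated function $B$.
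\begin{itemize}
\item[(S1)] For any scores, put $\hat m_i=\max_xh_i(x)+\sum_{j\ne i}h_j(p_j)$. In the setting of (\ref{rand}) one may instead put $1/\hat m_i=E[1/(c+\sum_{j\ne i}Y_j)\mid\bm p]$. Let $r$ be the largest integer such that at least $r$ indices satisfy $\hat m_ip_i\le\alpha r$. Then exactly $r$ indices do, and they form $\mathcal R_0$. Put $B(t)=(c+Q)t$.
\item[(S2)] Use the scores (\ref{storey}) and let $N=\sum_iI(p_i>\lambda)$. For $t\le\lambda$, let $B(t)$ be the sum of the $\min(N+1,m)$ largest of the numbers $F_i(t)/(1-F_i(\lambda))$. For $t>\lambda$, let $B(t)=\infty$. Put $\mathcal R_0=\{i:p_i\le b_0\}$, with $b_0$ as defined next.
\end{itemize}
In both cases, for every integer $k$, put
\[
b_k=\max\{t\in S:B(t)+kD(t)\le\alpha R(t)\}.
\]
The first version of (S1) is the MD+ procedure of Ignatiadis et al. (2026, Proposition 4.12).

The path from $\mathcal R_0$ to $\widetilde{\mathcal R}$ is set by a \emph{schedule}: non-decreasing functions $\psi_i:\{0,\dots,U\}\to[0,1]$ with $\psi_i(0)=0$, chosen without looking at $\bm p$. The schedule \emph{by order} has $U=m$ and $\psi_i(u)=I(\omega_i\le u)$ for a permutation $\omega$ of $\mathcal I$. The schedule \emph{by size} has $U=|S|$ and takes $\psi_i(u)$ to be the $u$-th smallest element of $S$.

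\subsection*{Algorithm 1}
\begin{itemize}
\item Choose the scores, a starting procedure, a schedule and an integer $L\ge1$, for example $L=\lceil\sqrt m\rceil$.
\item For integers $k$ and $0\le u\le U$, define
\begin{gather*}
\theta_{i,k}(u)=\max\{b_k,\min(a_k,\psi_i(u))\},\\
R_k(u)=\sum_{i\in\mathcal I}I\big(p_i\le\theta_{i,k}(u)\big),\qquad W_k(u)=\sum_{i\in\mathcal I}h_i(p_i)F_i\big(\theta_{i,k}(u)\big).
\end{gather*}
\item Set $u_m=0$. For $k=m-1,\dots,0$ in turn, put
\[
r_k=\begin{cases}R_{k+1}(u_{k+1})&\text{if }b_{-k-2}>0,\\ \max\{R_{k+1}(u_{k+1}),L\}&\text{if }b_{-k-2}=0.\end{cases}
\]
Let $u_k$ be the largest $u\in\{1,\dots,U\}$ satisfying both
\begin{gather}
W_{-k-2}(u)+(k+1)D(a_{-k-2})\le\alpha r_k,\label{c1}\\
b_k>0\quad\text{or}\quad R_k(u)\ge L+2k,\label{c2}
\end{gather}
and let $u_k=0$ if there is none.
\item Reject the hypotheses in $\mathcal R=\mathcal R_0\cup\{i:p_i\le\theta_{i,0}(u_0)\}$.
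\end{itemize}
Each step compares the estimated false rejections in a larger region with the number of rejections secured at the previous step. The integer $L$ allows the recursion to begin when $\mathcal R_0$ is empty. With the schedule by order, the recursion takes $O(m(m+|S|))$ operations once the $F_i$, $W$, $B$ and $R$ are tabulated.

\subsection{Bias of the estimator}
For every $t$,
\[
E[W(t)]-\sum_{i\in\mathcal T}F_i(t)=\sum_{i\in\mathcal T}F_i(t)\big(E[h_i(p_i)]-1\big)+\sum_{i\in\mathcal F}F_i(t)E[h_i(p_i)]\ge0.
\]
For the scores (\ref{storey}), the bias is zero if the true null $p$-values have distributions $F_i$ and the false null $p$-values do not exceed $\lambda$. The estimate $(c+Q)t$ used by ABH has the additional bias
\[
ct+\sum_{i\in\mathcal I}\big(t-F_i(t)\big)E[h_i(p_i)],
\]
which can be of order $m$. Although $W(t)$ is conservative, no fixed multiple of $D$ added to it gives FDR control at all levels.\\

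\noindent\textbf{Proposition 2}: Fix integers $k\ge0$ and $J\ge1$, and use the scores (\ref{storey}) with $\lambda=1/2$. The supremum of the FDR of $\{i:p_i\le a_k\}$, over all $m$ and all independent $p$-values satisfying (A1), is at least
\[
\alpha e^{-J\alpha}\sum_{j=1}^J\frac1{j+2k}.
\]

For $J=\lfloor1/\alpha\rfloor$ this bound is of order $\alpha\log(1/\alpha)$ as $\alpha\to0$. For $k=0$, $\alpha=0.05$ and $J=7$ it exceeds $0.09$.\\

\noindent\textbf{Proof of Proposition 2}: Let $n_l=(J+1-l)M$ with $M\to\infty$. We choose $s_1,\dots,s_J$, with odds $o_l=s_l/(1-s_l)$, such that
\begin{equation}\label{design}
\sum_{j\le l}n_jo_j-o_l+4ks_l=\alpha l,\qquad l=1,\dots,J.
\end{equation}
With $s_0=o_0=0$, these equations are equivalent to $(n_l-1)o_l+4ks_l=\alpha-o_{l-1}+4ks_{l-1}$. By induction they have positive solutions for large $M$, with $n_ls_l\to\alpha$. In particular $s_1<\dots<s_J<1/2$ for large $M$.

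For each $l$, take $n_l$ true nulls with support $\{s_l,1\}$ and null probability $s_l$ at $s_l$. Add $2k$ false nulls with the null distribution of group $1$, and one with that of group $l$ for each $l\ge2$. Let every false null $p$-value equal the smaller point of its support.

Let $E_j$ be the event that exactly one true null $p$-value is below $1$ and that it is in group $j$. Then $P(E_j)=n_jo_j\prod_l(1-s_l)^{n_l}\to\alpha e^{-J\alpha}$. On $E_j$ and for $l\ge j$, we have $R(s_l)=l+2k$, and (\ref{design}) gives
\[
W(s_l)+kD(s_l)-\alpha R(s_l)=o_l-o_j.
\]
Also $W(1)\ge|\mathcal T|-1>\alpha m$ for large $M$. Hence $a_k=s_j$ on $E_j$, and the proportion of false rejections is $1/(j+2k)$. Summing over the disjoint events $E_j$ gives the bound. \hfill$\square$

\section{FDR control by the extended algorithm}
\noindent\textbf{Theorem 1}: Assume (A1) and (A2). For every $m$, $\alpha$, schedule and $L$, the rejection set $\mathcal R$ of Algorithm 1 has the following properties.
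\begin{enumerate}
\item[(a)] With either starting procedure, $\mathrm{FDR}\le\alpha$.
\item[(b)] With (S1) and the corresponding scores, $\mathcal R$ contains for every $\bm p$ the rejections of ABH with $\hat\pi_0^H$, of ABH with (\ref{md}), and of MD+. With the second version of (S1), it contains those of ABH with (\ref{rand}).
\item[(c)] With (S2) and the $\lambda$ of (\ref{ddr}), $\mathcal R$ contains for every $\bm p$ the rejections of the adaptive step-up procedure of D\"ohler et al. (2018).
\end{enumerate}

The proof uses three lemmas. Let $\bm p^{i,x}$ be $\bm p$ with $p_i$ replaced by $x$. For an arbitrary procedure $\mathcal R$, let $A_i=\{x\in S_i:i\in\mathcal R(\bm p^{i,x})\}$ and
\[
e_i(\bm p)=\frac{F_i(\max A_i)}{\min_{x\in A_i}|\mathcal R(\bm p^{i,x})|},
\]
with $e_i(\bm p)=0$ if $A_i$ is empty. This quantity does not depend on $p_i$. We call the procedure \emph{balanced} if
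\begin{equation}\label{bal}
\sum_{i\in\mathcal I}h_i(p_i)e_i(\bm p)\le\alpha\qquad\text{for all }\bm p\in S_1\times\dots\times S_m.
\end{equation}
The first lemma inserts an independent factor of mean at least one, a device used by Blanchard and Roquain (2009) and D\"ohler et al. (2018).\\

\noindent\textbf{Lemma 1}: A balanced procedure has $\mathrm{FDR}\le\alpha$.\\

\noindent\textbf{Proof of Lemma 1}: Let $i\in\mathcal T$. By (A1) and (A2), the conditional expectation of $I(i\in\mathcal R)/|\mathcal R|$ given the other $p$-values is at most $e_i(\bm p)$. Moreover, $h_i(p_i)$ is independent of $e_i(\bm p)$ and has mean at least $1$. Hence
\[
\mathrm{FDR}\le\sum_{i\in\mathcal T}E[e_i(\bm p)]\le E\Big[\sum_{i\in\mathcal T}h_i(p_i)e_i(\bm p)\Big]\le\alpha.\tag*{$\square$}
\]

\noindent\textbf{Lemma 2}: Both starting procedures have the following properties.
\begin{enumerate}
\item[(i)] $B(t)\ge W(t)$, and changing one $p$-value increases $B(t)$ by at most $ct$.
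\item[(ii)] $\{i:p_i\le b_0\}\subset\mathcal R_0\subset\{i:p_i\le b_{-1}\}$.
\item[(iii)] $\mathcal R_0$ is balanced.
\end{enumerate}

\noindent\textbf{Proof of Lemma 2}: Property (i) follows from the definitions and $F_i(t)\le t$.

Consider (S1). Each $\hat m_i$ is non-decreasing in $\bm p$ and does not depend on $p_i$. We claim that
\begin{equation}\label{loo}
Q-c\le\hat m_i\le Q+c\qquad\text{and}\qquad\sum_i\frac{h_i(p_i)}{\hat m_i}\le1.
\end{equation}
For the first version this holds because $Q\le\hat m_i\le Q+c$. For the second, take expectations with $\bm p$ fixed, so that the $Y_j\in[0,c]$ are independent with means $h_j(p_j)$. Jensen's inequality gives $\hat m_i\le Q+c$, and
\[
\sum_i\frac{h_i(p_i)}{\hat m_i}=E\sum_i\frac{Y_i}{c+\sum_{j\ne i}Y_j}\le1,\qquad
\sum_{j\ne i}\frac{h_j(p_j)}{\hat m_i}\le E\sum_{j\ne i}\frac{Y_j}{c+\sum_{l\ne i,j}Y_l}\le1.
\]
The last inequality gives $\hat m_i\ge Q-c$, which proves (\ref{loo}).

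Each of the $R(b_0)$ indices with $p_i\le b_0$ satisfies $\hat m_ip_i\le B(b_0)\le\alpha R(b_0)$, so it is rejected. If $t$ is the largest rejected $p$-value, then $B(t)-D(t)\le(Q-c)t\le\alpha r\le\alpha R(t)$, so $t\le b_{-1}$. This proves (ii). As $p_i$ increases, no product $\hat m_jp_j$ decreases, so $r$ does not increase. The minimum in $e_i$ is therefore attained at $x=\max A_i$, where $\hat m_ix\le\alpha r$. Thus $e_i\le\alpha/\hat m_i$, and (\ref{loo}) gives (iii).

For (S2), property (ii) is immediate. For (iii), fix $\bm p$ and note that only the $N$ indices with $p_i>\lambda$ contribute to (\ref{bal}). Let $B^*(t)$ be the sum of the $N$ largest numbers $F_i(t)/(1-F_i(\lambda))$, and put
\[
t^*=\max\{t\in S:t\le\lambda,\ B^*(t)\le\alpha(R(t)+1)\}.
\]
Suppose that $p_i>\lambda$ and $x\in A_i$. The cut-off at $\bm p^{i,x}$ lies in $[x,\lambda]$. On that interval the functions $B$ and $R$ computed from $\bm p^{i,x}$ equal $B^*$ and $R+1$. So this cut-off is $t^*$, and there are $R(t^*)+1$ rejections. Hence $e_i\le F_i(t^*)/(R(t^*)+1)$, and the sum in (\ref{bal}) is at most $B^*(t^*)/(R(t^*)+1)\le\alpha$. \hfill$\square$\\

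The next lemma says that changing two $p$-values sets the recursion back by at most one step. The idea of a sequence of bounds with this shift property comes from differential privacy; see the smooth sensitivity of Nissim et al. (2007) and the ladder functions of Zhang et al. (2015).\\

\noindent\textbf{Lemma 3}: Let $\bm p$ and $\bm p'$ differ in at most two coordinates, and mark quantities computed from $\bm p'$ by a prime. For all integers $k$ and all $i,u$,
\begin{gather}
a_{k+1}\le a_k'\le a_{k-1},\qquad b_{k+1}\le b_k'\le b_{k-1},\qquad\theta_{i,k+1}(u)\le\theta_{i,k}'(u)\le\theta_{i,k-1}(u),\label{sh1}\\
R_k'(u)\ge R_{k+1}(u)-2,\qquad W_k'(u)\le W_{k-1}(u)+2ca_{k-1}.\label{sh2}
\end{gather}
Moreover, $u_k'\ge u_{k+1}$ for $0\le k\le m-1$.\\

\noindent\textbf{Proof of Lemma 3}: Changing two $p$-values increases $W(t)-\alpha R(t)$ and $B(t)-\alpha R(t)$ by at most $D(t)$. This gives the lower bounds in (\ref{sh1}), and exchanging $\bm p$ and $\bm p'$ gives the upper bounds. Taking $\bm p'=\bm p$ shows that $a_k$, $b_k$ and $\theta_{i,k}(u)$ are non-increasing in $k$. Clearly $\theta_{i,k}(u)$ is non-decreasing in $u$. Since $B\ge W$, we have $b_k\le\theta_{i,k}(u)\le a_k$. Now (\ref{sh2}) follows from (\ref{sh1}) by treating the two changed coordinates separately.

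We prove the last claim by downward induction on $k$. It holds for $k=m-1$ because $u_m=0$. Let $k\le m-2$ and $u=u_{k+1}$; we may assume $u\ge1$. The induction hypothesis and (\ref{sh2}) give
\[
R_{k+1}'(u_{k+1}')\ge R_{k+1}'(u_{k+2})\ge R_{k+2}(u_{k+2})-2.
\]
Also, $b_{-k-3}=0$ implies $b_{-k-2}'=0$. Hence $r_k'\ge r_{k+1}-2$. As $u$ satisfies (\ref{c1}) at step $k+1$ for $\bm p$,
\begin{align*}
W_{-k-2}'(u)+(k+1)D(a_{-k-2}')&\le W_{-k-3}(u)+(k+2)D(a_{-k-3})-2\alpha\\
&\le\alpha(r_{k+1}-2)\le\alpha r_k'.
\end{align*}
If $b_k'=0$, then $b_{k+1}=0$, and so $R_k'(u)\ge R_{k+1}(u)-2\ge L+2k$. Thus $u$ satisfies (\ref{c1}) and (\ref{c2}) at step $k$ for $\bm p'$, which gives $u_k'\ge u$. \hfill$\square$\\

\noindent\textbf{Proof of Theorem 1}: For (a), it suffices by Lemma 1 to verify (\ref{bal}) at an arbitrary $\bm q\in S_1\times\dots\times S_m$. Let $\mathcal N$ be the set of vectors that differ from $\bm q$ in at most one coordinate. The numbers $e_i(\bm q)$ depend only on the restriction of the procedure to $\mathcal N$. If $u_0=0$ throughout $\mathcal N$, then $\mathcal R=\mathcal R_0$ on $\mathcal N$ by Lemma 2(ii), and (\ref{bal}) follows from Lemma 2(iii).

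Otherwise, choose $\bm p\in\mathcal N$ with the largest value of $u_0$, and call this value $u\ge1$. Unprimed quantities now refer to $\bm p$. Lemma 3 applies to $\bm p$ and any $\bm p'\in\mathcal N$. We bound the rejected $p$-values at $\bm p'$ from above and their number from below.

First, if $i\in\mathcal R(\bm p')$, then Lemma 2(ii), (\ref{sh1}) and $u_0'\le u$ give
\begin{equation}\label{up}
p_i'\le\max\{b_{-1}',\theta_{i,0}'(u_0')\}\le\theta_{i,-2}(u).
\end{equation}
Second, $u_0'\ge u_1$, so $|\mathcal R(\bm p')|\ge R_0'(u_1)\ge R_1(u_1)-2$. If $b_{-2}=0$, then $b_{-1}'=b_0'=0$ and $\mathcal R_0(\bm p')$ is empty. In that case a non-empty $\mathcal R(\bm p')$ requires $u_0'\ge1$, and (\ref{c2}) gives $|\mathcal R(\bm p')|\ge L$. So in every case
\begin{equation}\label{low}
\mathcal R(\bm p')\ne\emptyset\quad\Longrightarrow\quad|\mathcal R(\bm p')|\ge\max(1,r_0-2).
\end{equation}
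By (\ref{up}) and (\ref{low}), $e_i(\bm q)\le F_i(\theta_{i,-2}(u))/\max(1,r_0-2)$. Since $\bm q$ and $\bm p$ differ in at most one coordinate, (\ref{c1}) with $k=0$ yields
\[
\sum_ih_i(q_i)F_i\big(\theta_{i,-2}(u)\big)\le W_{-2}(u)+ca_{-2}\le\alpha(r_0-2).
\]
This proves (\ref{bal}), and hence (a).

For (b) and (c), recall that $\mathcal R\supset\mathcal R_0$, which already covers MD+. Each estimator listed in (b) satisfies $\hat m_0\ge\hat m_i$ for all $i$, where for $\hat\pi_0^H$ we use the scores (\ref{bc}). If ABH rejects $k$ hypotheses, each of them has $\hat m_ip_i\le\hat m_0p_i\le\alpha k$, so (S1) rejects them too. Finally, suppose that the procedure in (c) rejects $k\ge1$ hypotheses, the largest rejected $p$-value being $t$. Then $t\le\lambda$ and $N\le m-k$. By (\ref{ddr}), $B(t)\le\alpha k=\alpha R(t)$, so $t\le b_0$. \hfill$\square$

\section{Power of the extended algorithm}
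In this section we use the schedule by order. The first result compares $\mathcal R$ with the ideal rule on a fixed dataset with arbitrary supports.\\

\noindent\textbf{Theorem 2}: Fix $m\ge2$, $\bm p$, $\gamma\in(0,1]$ and an integer $K\ge3\gamma^{-1}\log m$. Put $\bar a=a_{-K-1}$, $\bar b=b_{-K-1}$, $\bar D=D(\bar a)$ and $\Delta=R(\bar a)-R(a_K)$. Suppose that
\begin{equation}\label{margin}
W(\bar b)+K\bar D\le\alpha\big[R(b_K)-\gamma R(a_K)\big].
\end{equation}
Then, for at least a fraction $1-1/m$ of the permutations $\omega$,
\[
|\widetilde{\mathcal R}\setminus\mathcal R|\le\frac1\gamma\Big(3\Delta+\frac{19K\bar D}\alpha\Big).
\]

Condition (\ref{margin}) says that the starting procedure leaves part of the level unused. For fixed $\alpha,c,\gamma$ and the smallest allowed $K$, the loss is $O(\Delta+\log m)$. Here $\Delta$ counts the hypotheses whose rejection by the ideal rule depends on a shift of order $\log m$ in its criterion. Nothing is assumed about the shape of $W/R$ between the two cut-offs.\\

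\noindent\textbf{Proof of Theorem 2}: Let $\omega$ be uniformly distributed. Condition (\ref{margin}) implies $b_K>0$ and $2K\le m$. So (\ref{c2}) holds at every step $k<K$. Put
\[
x_i=h_i(p_i)[F_i(\bar a)-F_i(\bar b)],\qquad y_i=\alpha I(b_K<p_i\le a_K),\qquad d=W(\bar a)+K\bar D-\alpha R(a_K).
\]
Let $X(u)$ and $Y(u)$ be the sums of $x_i$ and $y_i$ over $\{i:\omega_i>u\}$, and let $\ell_k=Y(u_k)/\alpha$. Then $|\widetilde{\mathcal R}\setminus\mathcal R|\le\Delta+\ell_0$.

For $0\le k<K$, the left side of (\ref{c1}) is at most $W(\bar a)-X(u)+K\bar D$, and the right side is at least $\alpha R(a_K)-Y(u_{k+1})$. Hence
\begin{equation}\label{step}
X(u)\ge d+Y(u_{k+1})\quad\Longrightarrow\quad u_k\ge u.
\end{equation}
Also, (\ref{margin}) gives $X(0)\ge d+(1+\gamma)Y(0)$.

If $Y(0)=0$, then $\ell_0=0$. If $d\le-Y(0)$, then (\ref{step}) gives $u_0=m$, and again $\ell_0=0$. In the remaining case, let $d^+$ and $d^-$ be the positive and negative parts of $d$, and put
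\[
z_i=x_i+\frac{d^-}{Y(0)}\,y_i,\qquad Z=\sum_iz_i,\qquad\xi_i=(1+\gamma/2)y_i-z_i.
\]
Then $Z\ge(1+\gamma)Y(0)$ and $|\xi_i|\le\bar D$. It follows that $\sum_i\xi_i\le-\gamma Z/4$ and $\sum_i\xi_i^2\le2\bar DZ$. With $s=\gamma/(8\bar D)$, the inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $m^{-1}\sum_ie^{s\xi_i}\le1$.

The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement (Hoeffding 1963, Theorem 4). Thus $E\exp(s\sum_{\omega_i>u}\xi_i)\le1$ for every $u$. Put $C=16\bar D\gamma^{-1}\log m$. By Markov's inequality and a union bound over $u=0,\dots,m-1$, with probability at least $1-1/m$ all these sums are at most $C$. On that event,
\[
X(u)\ge(1+\gamma/2)Y(u)-C-d^-\qquad\text{for all }u.
\]
The function $Y(u)/\alpha$ is non-increasing and takes every integer value from $Y(0)/\alpha$ down to $0$. So, with $\rho=1/(1+\gamma/2)$, (\ref{step}) gives
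\[
\ell_k\le\Big\lceil\rho\Big(\ell_{k+1}+\frac{d^++C}\alpha\Big)\Big\rceil,\qquad0\le k<K.
\]
Since $\ell_K\le m$ and $\rho^K\le e^{-\gamma K/3}\le1/m$, iterating gives
\[
\ell_0\le1+\frac3\gamma+\frac{2(d^++C)}{\alpha\gamma}.
\]
The definition of $\bar a$ gives $d^+\le\alpha\Delta+(2K+1)\bar D$. The result now follows from $C\le16K\bar D/3$ and $K\bar D/\alpha\ge2$. \hfill$\square$\\

With finitely many null distributions, the loss eventually vanishes and (\ref{margin}) is not needed. Suppose that $(F_i,h_i,H_i,p_i)$, $i\ge1$, are independent and identically distributed with finitely many possible values. Let $S_i$ be the support of $F_i$, and let (A1) hold conditionally on $(F_i,h_i,H_i)$. Mixture models for FETs with bounded group sizes are of this kind. Almost surely $S$ is eventually the union of all possible supports, and we use $S$ for this union. Put $G(t)=P(p_1\le t)$ and $w(t)=E[h_1(p_1)F_1(t)]$.\\

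\noindent\textbf{Theorem 3}: In this model, assume that $G>0$ on $S$. Use (S1) with fixed $c$ or (S2) with fixed $\lambda$, and take $\omega_i=i$ and $L=\lceil\sqrt m\rceil$. Then, for all but at most $2|S|$ values of $\alpha$, almost surely $\mathcal R=\widetilde{\mathcal R}$ for all large $m$. If also $w(t)=E[H_1F_1(t)]$ on $S$, that is, if $W$ is unbiased, then both sets eventually equal the rejection set of the oracle BHH procedure.\\

\noindent\textbf{Proof of Theorem 3}: All statements below hold almost surely for large $m$. By the strong law, $R(t)/m\to G(t)$ and $W(t)/m\to w(t)$. Also $B(t)/m$ tends to a constant $\beta(t)\in[w(t),\infty]$. For (S2) this holds because $N/m$ and the frequencies of the finitely many null distributions converge.

Exclude the values $\alpha=w(t)/G(t)$ and $\alpha=\beta(t)/G(t)$ for $t\in S$, and put
\[
a=\max\{t\in S:w(t)<\alpha G(t)\},\qquad b=\max\{t\in S:\beta(t)<\alpha G(t)\}.
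\]
Let $K=\lceil(\log m)^2\rceil$. Then $a_k=a$ and $b_k=b$ for $|k|\le K+1$, and $\mathcal R_0=\{i:p_i\le b\}$ by Lemma 2(ii). For these $k$ the functions $W_k$ and $R_k$ equal $W_0$ and $R_0$. If $a=b$, then $\mathcal R=\widetilde{\mathcal R}$. Otherwise $b<a$, and it suffices to show that $u_0=m$.

Suppose first that $b>0$. By the strong law, uniformly in $0\le u\le m$,
\[
W_0(u)=uw(a)+(m-u)w(b)+o(m),\qquad R_0(u)=uG(a)+(m-u)G(b)+o(m).
\]
We have $w(a)<\alpha G(a)$ and $w(b)\le\beta(b)<\alpha G(b)$. So there is a constant $\epsilon>0$ such that, for all $u$,
\[
W_0\big(\min(m,u+\lceil\epsilon m\rceil)\big)+KD(1)\le\alpha R_0(u).
\]
Hence $u_k\ge\min(m,u_{k+1}+\epsilon m)$ for $0\le k<K$, which gives $u_0=m$.

Now suppose that $b=0$. Then $W_0(u)=\sum_{i\le u}h_i(p_i)F_i(a)$ and $R_0(u)=\sum_{i\le u}I(p_i\le a)$. Choose $\mu\in(0,G(a))$ and $\epsilon>0$ with $(1+\epsilon)w(a)<\alpha\mu$, and let $v=\lceil L/\mu\rceil$. Since $K=o(v)$, the strong law gives $W_0(v)+KD(1)\le\alpha L$ and, for all $v\le u\le m$,
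\[
R_0(u)\ge\mu u+2K,\qquad W_0\big(\min(m,\lceil(1+\epsilon)u\rceil)\big)+KD(1)\le\alpha\mu u.
\]
In particular, (\ref{c2}) holds whenever $u\ge v$ and $k<K$. As $r_{K-1}\ge L$, we get $u_{K-1}\ge v$. Then $u_k\ge\min(m,(1+\epsilon)u_{k+1})$ for $0\le k\le K-2$, and again $u_0=m$.

Under the additional assumption, $m^{-1}\sum_{i\in\mathcal T}F_i(t)\to w(t)$, so the oracle cut-off also eventually equals $a$. \hfill$\square$\\

\noindent\textbf{Example}: Let $\alpha=0.05$. Draw each hypothesis independently from the following three kinds, with $F_i(t)=t$ on its support and $p_i\sim F_i$ under the null.
\begin{itemize}
\item With probability $1/2$: a true null with support $\{0.005,0.5,1\}$.
\item With probability $1/8$: a true null with support $\{0.005,0.1,0.5,1\}$.
\item With probability $3/8$: a false null with support $\{0.005,0.1,0.5,1\}$ and $p_i=0.1$.
\end{itemize}
Thus $\pi_0=5/8$. Use (S1) with the scores (\ref{storey}) and $\lambda=1/2$. Let $\phi(t)$ be the limit of $m^{-1}$ times the sum of the $m-R(t)+1$ largest $F_i(t)$. To four decimals,
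\[
\begin{array}{l|cccc}
t&0.005&0.1&0.5&1\\\hline
\alpha G(t)&0.0002&0.0195&0.0344&0.0500\\
w(t)&0.0031&0.0150&0.3125&0.6250\\
\pi_0E[F_1(t)]&0.0031&0.0328&0.3125&0.6250\\
\phi(t)&0.0050&0.0506&0.1563&0
\end{array}
\]
Here $\beta(t)=\pi_0t\ge\pi_0E[F_1(t)]>\alpha G(t)$ on $S$. So ABH and ABHH eventually reject nothing whenever $\liminf\hat\pi_0\ge\pi_0$, even if $\pi_0$ itself is plugged in. The same holds for BHH and, by Lemma 2(ii), for MD+. Since $\phi(t)>\alpha G(t)$ for $t<1$, it also holds for the four procedures of D\"ohler et al. (2018) mentioned in Section 2. In contrast, $w(0.1)<\alpha G(0.1)$, and $\alpha$ is not an excluded value. By Theorem 3, Algorithm 1 eventually rejects every false null hypothesis.

\section{Remarks}
Theorem 1(a) uses only the three properties in Lemma 2, so any starting procedure with these properties can be extended. We have not established them for estimators that are not built from scores, such as quantile estimators, and we claim no containment of the corresponding procedures or of procedures based on randomized $p$-values.

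The schedule by size does not depend on the labels of the hypotheses, and Theorem 1 covers it. The power results are proved only for the schedule by order, for which the additional rejections may depend on $\omega$. In the model of Theorem 3 they are eventually determined by a common cut-off. When there are only a few rejections, the penalty $D$ may prevent any extension, and the algorithm then returns $\mathcal R_0$. The size of the gain on real datasets and the behaviour under dependence remain to be studied.

\section*{References}
\begin{small}
\setlength{\parindent}{0pt}\setlength{\parskip}{6pt}
Benjamini, Y., and Hochberg, Y. (1995), ``Controlling the false discovery rate: a practical and powerful approach to multiple testing,'' \textit{Journal of the Royal Statistical Society: Series B}, 57(1), 289--300.

Biswas, A., and Chattopadhyay, G. (2020), ``Modified estimator for the proportion of true null hypotheses under discrete setup with proven FDR control by the adaptive Benjamini-Hochberg procedure,'' arXiv preprint.

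Blanchard, G., and Roquain, E. (2009), ``Adaptive false discovery rate control under independence and dependence,'' \textit{Journal of Machine Learning Research}, 10, 2837--2871.

Chen, X., Doerge, R. W., and Heyse, J. F. (2018), ``Multiple testing with discrete data: Proportion of true null hypotheses and two adaptive FDR procedures,'' \textit{Biometrical Journal}, 60(4), 761--779.

D\"ohler, S., Durand, G., and Roquain, E. (2018), ``New FDR bounds for discrete and heterogeneous tests,'' \textit{Electronic Journal of Statistics}, 12, 1867--1900.

Heller, R., and Gur, H. (2011), ``False discovery rate controlling procedures for discrete tests,'' arXiv:1112.4627.

Heyse, J. F. (2011), ``A false discovery rate procedure for categorical data,'' in \textit{Recent Advances in Biostatistics}, 43--58, World Scientific.

Hoeffding, W. (1963), ``Probability inequalities for sums of bounded random variables,'' \textit{Journal of the American Statistical Association}, 58, 13--30.

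Ignatiadis, N., Wang, R., and Ramdas, A. (2026), ``Tiny but uniform improvements of adaptive BH procedures via compound e-values,'' arXiv:2603.21424.

Meah, I., and D\"ohler, S. (2026), ``Improved null proportion estimators for multiple discrete tests with plug-in FDR control,'' arXiv:2307.13557 (first version 2023).

Nissim, K., Raskhodnikova, S., and Smith, A. (2007), ``Smooth sensitivity and sampling in private data analysis,'' \textit{Proceedings of the 39th ACM Symposium on Theory of Computing}, 75--84.

Ramdas, A., Barber, R. F., Wainwright, M. J., and Jordan, M. I. (2019), ``A unified treatment of multiple testing with prior knowledge using the p-filter,'' \textit{Annals of Statistics}, 47(5), 2790--2821.

Storey, J. D., Taylor, J. E., and Siegmund, D. (2004), ``Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach,'' \textit{Journal of the Royal Statistical Society: Series B}, 66(1), 187--205.

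Zhang, J., Cormode, G., Procopiuc, C. M., Srivastava, D., and Xiao, X. (2015), ``Private release of graph statistics using ladder functions,'' \textit{Proceedings of the 2015 ACM SIGMOD International Conference on Management of Data}, 731--745.
\end{small}
\end{document}
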